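# A short proof that $\ell_p^n$, $1<p<2$, embeds isomorphically into $\ell_1^{(1+\varepsilon)n}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of A. Naor and A. Zvavitch, in a sharper form: for $1<p<2$, $\varepsilon>0$ and $n\ge2$, the space $\ell_p^n$ embeds into $\ell_1^{\lfloor(1+\varepsilon)n\rfloor}$ with distortion less than $(C(1+1/\varepsilon)\log n)^{1/q}$, where $1/p+1/q=1$ and $C$ is absolute. The proof uses no nets.

## 1 Introduction

B. S. Kashin [K] showed in 1977 that $\ell_2^n$ embeds into $\ell_1^{(1+\varepsilon)n}$ with distortion depending only on $\varepsilon$. For $1<p<2$, W. B. Johnson and G. Schechtman [J-S1] found almost isometric copies of $\ell_p^n$ in $\ell_1^N$ when $N$ is a large multiple of $n$, and G. Pisier [P] extended this to other target spaces. A. Naor and A. Zvavitch [N-Z] reached the dimension $(1+\varepsilon)n$ in 2001, with distortion $(C\log n)^{\frac1q(1+\frac1\varepsilon)}$. Johnson and Schechtman [J-S2] later removed the dependence on $n$. O. Friedland and O. Guédon [F-G1], [F-G2] did so with explicit random operators, and in [F-G2] they obtained the bound $C_p(\varepsilon^{-1}\log(1+1/\varepsilon))^{1/q}$ for $\varepsilon\le1$.

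The purpose of this note is to give a simpler proof of the Naor–Zvavitch theorem. All spaces are real, and $d$ is the Banach–Mazur distance.

**Theorem** *Let $1<p<2$, $1/p+1/q=1$, $\varepsilon>0$ and $n\ge2$. Then $\ell_1^{\lfloor(1+\varepsilon)n\rfloor}$ contains a subspace $Y$ with*
$$d(\ell_p^n,Y)<\Big(C\big(1+\tfrac1\varepsilon\big)\log n\Big)^{1/q}\le(C\log n)^{\frac1q(1+\frac1\varepsilon)},$$
*where $C$ does not depend on $p$, $\varepsilon$ or $n$.*

The proof in [N-Z] combines a small ball estimate on a net, a large deviation estimate on vectors with coordinates of equal size, and a convex decomposition of the unit ball. The simplest earlier proof we know, and the closest to ours, is that of [F-G2]. There a random matrix is shown to be an isomorphism on sparse vectors, by means of the series representation of stable vectors, a martingale deviation inequality and a net. A copy of the identity is adjoined, and general vectors are treated by cutting them into blocks and splitting the sphere in two.

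We work on the unit ball of $\ell_1^n$ instead of the sphere of $\ell_p^n$. We find an $m\times n$ matrix $A$ and numbers $a,\lambda>0$, with $\lambda/a$ at most a constant times $(\log n/m)^{1/q}$, such that
$$\big|\,\|Ax\|_1-a\|x\|_p\big|\le\lambda\|x\|_1\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$
Then $x\mapsto(\lambda x,Ax)$ is the embedding, because its first block pays for the error in (1). Since the error is measured in $\ell_1$, symmetrization and contraction reduce the random part of (1) to bounding the expected maximum of $n$ scalar sums.

Truncated stable entries come from [N-Z], and the identity block from [F-G2]. An $\ell_1$ bound on the error *in the mean* goes back to [J-S1] and [P] (see also [F-G2, Lemma 6]). The observation made here is that the random error obeys a bound of the same form, for all $x$ at once. The only fact about stable variables that we take for granted is their existence. In Section 4 we show that a small change in the argument also removes the factor $\log n$.

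## 2 The main lemmas

We begin with the standard symmetrization and contraction argument [L-T, Lemma 6.3 and Theorem 4.12], and include its proof. It has been used for embeddings into $\ell_1$ by M. Talagrand [T] and, with Gaussian vectors, by Y. Plan and R. Vershynin [P-V, Lemma 2.1].

**Lemma 1** *Let $X_1,\dots,X_m$ be independent, symmetric, bounded random vectors in $\mathbb R^n$, and put $D(x)=\sum_i\big(|\langle X_i,x\rangle|-\mathbb E|\langle X_i,x\rangle|\big)$. If $K\subset\mathbb R^n$ is bounded and contains $0$, then*
$$\mathbb E\sup_{x\in K}|D(x)|\le4\,\mathbb E\sup_{x\in K}\Big\langle\sum_iX_i,x\Big\rangle.$$

**Proof:** Since $D(0)=0$, we have $\sup|D|\le\sup D+\sup(-D)$. Let $X_i'$ be independent copies of the $X_i$, and let $r_i$ be independent random signs. For either choice of sign, Jensen's inequality gives
$$\mathbb E\sup_K(\pm D)\le\mathbb E\sup_K\sum_ir_i\big(|\langle X_i,x\rangle|-|\langle X_i',x\rangle|\big)\le2\,\mathbb E\sup_K\sum_ir_i|\langle X_i,x\rangle|.$$
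Any bounded functions $F,u$ on $K$ satisfy
$$\sup(F+|u|)+\sup(F-|u|)\le\sup_{x,y\in K}\big(F(x)+F(y)+|u(x)-u(y)|\big)=\sup(F+u)+\sup(F-u).$$
Averaging over one $r_i$ at a time, we may therefore replace each $r_i|\langle X_i,x\rangle|$ by $r_i\langle X_i,x\rangle$ without decreasing the expected supremum. Finally, $(r_iX_i)$ has the same distribution as $(X_i)$. ∎

From now on $1<p<2$, and $g,g_1,g_2,\dots$ are independent symmetric $p$-stable variables with $\mathbb Ee^{isg}=e^{-|s|^p}$. Thus $\sum_jx_jg_j$ is distributed as $\|x\|_p\,g$. For $t>0$ write $[u]_t=\max(-t,\min(u,t))$, and set
$$a=\mathbb E|g|,\qquad h(t)=\mathbb E\big|g-[g]_t\big|=\mathbb E(|g|-t)_+.$$
The next estimates are classical. We derive them so as to have constants independent of $p$.

**Lemma 2** *We have $q/\pi\le a<\infty$, and for every $t>0$*
$$\mathbb E[g]_t^2\le4t^{2-p},\qquad h(t)\le a\,(2/t)^{p-1}.$$

**Proof:** For $s>0$ we have $\mathbb E(1-\cos sg)=1-e^{-s^p}\le s^p$. Taking $u=g/t$ in
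$$\min(u^2,1)\le\frac{2u^2}{1+u^2}=2\int_0^\infty(1-\cos su)e^{-s}\,ds$$
gives $\mathbb E[g]_t^2\le2\Gamma(p+1)t^{2-p}\le4t^{2-p}$.

Next we use the formula $|u|=\frac2\pi\int_0^\infty(1-\cos su)s^{-2}ds$. With an integration by parts it gives
$$\frac\pi2\,a=\int_0^\infty\frac{1-e^{-s^p}}{s^2}\,ds=\Gamma(1/q)\ge\int_0^1v^{1/q-1}(1-v)\,dv\ge q-1\ge\frac q2.$$
The range $s>2/t$ contributes at most $t$ to the formula for $|u|$. Hence
$$h(t)\le\frac2\pi\int_0^{2/t}s^{p-2}\,ds=\frac2\pi(q-1)(2/t)^{p-1}\le a\,(2/t)^{p-1}.\qquad∎$$

Fix integers $1\le m\le n$, and define
$$L=\log2n,\qquad R=(m/L)^{1/p},\qquad\eta=20R^{1-p},\qquad X=\big([g_1]_R,\dots,[g_n]_R\big).$$

**Lemma 3** *There is an $m\times n$ matrix $A$ such that for all $x\in\mathbb R^n$*
$$\big|\,\|Ax\|_1-\mathbb E|\langle X,x\rangle|\,\big|\le\eta\|x\|_1.$$

**Proof:** Let $X_1,\dots,X_m$ be independent copies of $X$, and put $S=R^{-1}\sum_iX_i$. Each coordinate $S_j$ is a sum of $m$ independent symmetric variables with values in $[-1,1]$. By Lemma 2, each of these has variance at most $4R^{-p}=4L/m$. Since $e^u\le1+u+u^2$ on $[-1,1]$,
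$$\mathbb Ee^{|S_j|}\le2(1+4L/m)^m\le2e^{4L}.\tag{2}$$
By Jensen's inequality, $\mathbb E\|S\|_\infty\le\log(2ne^{4L})=5L$. Lemma 1 now gives
$$\frac1m\,\mathbb E\sup_{\|x\|_1\le1}|D(x)|\le\frac{4R}m\,\mathbb E\|S\|_\infty\le\frac{20RL}m=\eta.$$
Choose an outcome for which the supremum does not exceed its mean, and let $A$ have rows $X_i/m$. ∎

## 3 Proof of the theorem

Take $A$ from Lemma 3, put $\lambda=h(R)+\eta$, and define
$$T:\ell_p^n\to\ell_1^{n+m},\qquad Tx=(\lambda x,Ax).$$
Since $\mathbb E|\sum_jx_jg_j|=a\|x\|_p$, the triangle inequality gives
$$\big|\,\mathbb E|\langle X,x\rangle|-a\|x\|_p\big|\le h(R)\|x\|_1.$$
Together with Lemma 3 this proves (1). Therefore, when $\|x\|_p=1$,
$$a\le\|Tx\|_1\le a+2\lambda\|x\|_1.\tag{3}$$
Set $M=nR^{-p}=\frac nm\log2n$, which is at least $1$ since $n\ge2$. By Hölder's inequality, $R^{1-p}\|x\|_1\le M^{1/q}$. By Lemma 2, $\lambda\le(2a+20)R^{1-p}\le34aR^{1-p}$. So $T$ has distortion at most $69M^{1/q}$.

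This is already enough if $C$ is allowed to depend on $p$, as it does in the lemmas of [N-Z]. To bring the constant under the exponent $1/q$, we bound $\|Tx\|_1$ from above a little more carefully. Let $\|x\|_p=1$ and $t_j=\min(R,1/|x_j|)$, with $1/0=\infty$. Since $\mathbb E\big|[g]_R-[g]_{t_j}\big|=h(t_j)-h(R)$,
$$\|Tx\|_1\le\mathbb E|\langle X,x\rangle|+(h(R)+2\eta)\|x\|_1\le\mathbb E\Big|\sum_jx_j[g_j]_{t_j}\Big|+\sum_j|x_j|h(t_j)+40M^{1/q}.$$
By orthogonality and Lemma 2, the first term on the right is at most $(4\sum_jx_j^2t_j^{2-p})^{1/2}\le2$. For the second term, Lemma 2, Hölder's inequality and $t_j^{-p}\le R^{-p}+|x_j|^p$ give
$$\sum_j|x_j|h(t_j)\le a\Big(2^p\sum_jt_j^{-p}\Big)^{1/q}\le a\big(4(M+1)\big)^{1/q}\le a(8M)^{1/q}.$$
Thus $a\le\|Tx\|_1\le(a+42)(8M)^{1/q}$. As $1+42/a\le e^{42\pi/q}$, the distortion of $T$ is at most $(8e^{42\pi}M)^{1/q}$.

Given $\varepsilon\ge1/n$, take $m=\min(n,\lfloor\varepsilon n\rfloor)$, so that $M\le4(1+1/\varepsilon)\log n$. If $\varepsilon<1/n$, use instead the identity $\ell_p^n\to\ell_1^n$, whose distortion is $n^{1/q}<\varepsilon^{-1/q}$. In both cases the first inequality of the theorem holds for a large absolute $C$. The second holds once $C\log2\ge e$, since then $1+1/\varepsilon\le e^{1/\varepsilon}\le(C\log n)^{1/\varepsilon}$. ∎

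## 4 Remarks

The factor $\log n$ entered only through the maximum of the $n$ coordinates of $S$. It disappears if the exceptionally large coordinates are measured in $\ell_q$. This recovers the distortion bound of [F-G2] for the target $\ell_1$, with a constant independent of $p$. That paper also treats the targets $\ell_r$, $r<1$, and gives an exponentially small probability of failure. We do not reprove those two parts.

**Proposition** *For $1<p<2$ and integers $1\le m\le n$, the space $\ell_p^n$ embeds into $\ell_1^{n+m}$ with distortion at most $900\big(\frac nm\log\frac{en}m\big)^{1/q}$.*

**Proof:** Take $L=4q+\log(2n/m)$, and define $R,\eta,X,S,D$ from it as before. Inequality (2) still holds. Put $W_j=(|S_j|-5L)_+$. Since $(u_+)^q\le q^qe^u$,
$$\mathbb E\|W\|_q\le q(2ne^{-L})^{1/q}=qe^{-4}m^{1/q}.$$
We also have $\langle S,x\rangle\le5L\|x\|_1+\|W\|_q\|x\|_p$. Apply Lemma 1 to $K=\{x:\ \eta\|x\|_1\le1,\ a\|x\|_p\le4\}$. Using $R\le m^{1/p}$ and $q\le\pi a$, we get
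$$\frac1m\,\mathbb E\sup_K|D|\le\frac{4R}m\Big(\frac{5L}\eta+\frac4a\,qe^{-4}m^{1/q}\Big)\le1+16\pi e^{-4}<2.$$
By homogeneity, some $m\times n$ matrix $A$ satisfies
$$\big|\,\|Ax\|_1-\mathbb E|\langle X,x\rangle|\,\big|\le2\eta\|x\|_1+\frac a2\|x\|_p\qquad\text{for all }x.$$
Let $Tx=(\lambda x,Ax)$, now with $\lambda=h(R)+2\eta\le65aR^{1-p}$. As in (3), for $\|x\|_p=1$,
$$\frac a2\le\|Tx\|_1\le\frac{3a}2+2\lambda\|x\|_1\le\frac{3a}2+130a\Big(\frac{nL}m\Big)^{1/q}.$$
The result follows because $L\le5q\log(en/m)$ and $(5q)^{1/q}\le\sqrt{10}$ for $q\ge2$. ∎
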